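# Pareto criticality without multipliers: a short convergence proof for an inexact multiobjective proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper we give a short proof of the main convergence theorem of Bento, Cruz Neto, Meireles and Soubeyran for their inexact multiobjective proximal point method. The objectives are locally Lipschitz on a finite-dimensional Hadamard manifold, and the constraint set is closed and convex. We show that every cluster point is Pareto critical, provided that the proximal parameters are bounded above and the relative errors are bounded away from one. The proof compares function values by means of the triangle inequality and uses no multipliers, normal cones, or sum and maximum rules for subdifferentials. The lower bounds originally imposed on the objectives, the proximal parameters and the weights are not needed. If, in addition, the objectives are convex, the successive improvement sets have a common point and the relative errors are square summable, the same comparison yields convergence to a weak Pareto solution.

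**Keywords** Multiobjective proximal method · Hadamard manifold · Approximate solution · Pareto critical point · Trap

**Mathematics Subject Classification** 90C29 · 90C30 · 49J52

## 1 Introduction

In this paper, we revisit the inexact proximal point method for multiobjective optimization on Hadamard manifolds proposed by Bento et al. (2022). Their main result, Theorem 3 of that paper, concerns locally Lipschitz objectives on a closed convex set. Under bounds on the parameters, it states that every cluster point of the iterates is Pareto critical. Our purpose is to prove it by elementary means.

The vector proximal method is due to Bonnel et al. (2005), who analysed convex problems through scalarization. Bento et al. (2018a) treated locally Lipschitz objectives by using a necessary condition for weak Pareto points instead. This approach was carried to Hadamard manifolds in Bento et al. (2018b), to inexact steps in Bento et al. (2022), and to Hilbert spaces in Bento et al. (2024). The proofs that we know at this level of generality have four stages:

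1. Establish a Fritz John condition. In Bento et al. (2022) this takes exact penalization, the sum and maximum rules for limiting subgradients, and subdifferential estimates for distance functions.
2. Apply the condition to every subproblem.
3. Show that the step lengths tend to zero.
4. Extract convergent subsequences of the multipliers, subgradients and normal vectors, and pass to the limit.

We need none of these stages. The definition of the step, the triangle inequality and the completion of a square show that a cluster point $\hat x$ of a nonterminating sequence satisfies

$$\min_i\,[f_i(\hat x)-f_i(z)]\le K d^2(\hat x,z)\qquad\text{for every feasible } z,$$

with an explicit constant $K$. At a noncritical point all the objectives decrease at a linear rate along some feasible geodesic, which this inequality forbids. The linear decrease is the only fact from nonsmooth analysis that the proof needs. It is standard, and we prove it from the definition of the subdifferential.

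Several ingredients have precedents. Passing to the limit in a comparison of values, and differentiating only afterwards, is a familiar technique for exact scalar majorization methods; see Razaviyayn et al. (2013, Theorem 1), which is the argument closest to ours. Bento et al. (2015, proof of Theorem 3.1) use the fact that points improving on a cluster point are feasible for every subproblem, within a multiplier argument that requires convex improvement sets. The quantity $\min_i[f_i(x)-f_i(z)]$ underlies the merit functions of Tanabe et al. (2020). What we add is the observation that the comparison survives weak Pareto steps with relative errors. The proximal term absorbs the error separately in each component, so it does not matter which component the step controls.

The paper has the following plan. Section 2 fixes the notation. Section 3 recalls the solution concepts and proves the descent lemma. Section 4 contains the algorithm, the proof of the main theorem and a treatment of the convex case. Section 5 interprets the inequality above in terms of traps, and Section 6 concludes.

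## 2 Preliminaries

In this section, we collect the notions that will be used; see Sakai (1996) and Ledyaev and Zhu (2007) for background.

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$. Closed bounded subsets of $M$ are compact. For each $x\in M$, the map $\exp_x:T_xM\to M$ is a diffeomorphism whose differential at $0$ is the identity, and $d(x,\exp_xv)=\|v\|$. The unique geodesic from $x$ to $y$ is $\gamma(t)=\exp_x(t\exp_x^{-1}y)$, $t\in[0,1]$. A set is convex if it contains the geodesic between any two of its points, and a function is convex if it is convex along every geodesic. Only in Sect. 4.3 do we need the comparison inequality

$$d^2(p,\gamma(t))\le(1-t)d^2(p,x)+t\,d^2(p,y)-t(1-t)d^2(x,y),\qquad p\in M,\ t\in[0,1];\tag{2.1}$$

see Bačák (2014, Chapter 1).

**Definition 1** (Ledyaev & Zhu, 2007) Let $f:M\to\mathbb R$ be locally Lipschitz. Its Fréchet and limiting subdifferentials at $x$ are

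$$\partial_Ff(x):=\{\operatorname{grad}g(x): g\in C^1(M),\ f-g\text{ has a local minimum at }x\},$$

$$\partial f(x):=\{u\in T_xM:\ (x_n,u_n)\to(x,u)\text{ for some }x_n\in M,\ u_n\in\partial_Ff(x_n)\}.$$

If $f$ is $L$-Lipschitz near $x$, a test function $g$ as above increases from $x$ at rate at most $L$. Hence every element of $\partial_Ff(x)$ has norm at most $L$.

For $p,q\in\mathbb R^m$, we write $p\preceq q$ if $p_i\le q_i$ for all $i$, and $p\prec q$ if $p_i<q_i$ for all $i$. From now on, $C\subset M$ is nonempty, closed and convex, and $F=(f_1,\dots,f_m):M\to\mathbb R^m$ has locally Lipschitz components.

## 3 Approximate Pareto optimality and descent directions

In this section, we recall the two solution concepts of Bento et al. (2022), the first of which goes back to Loridan (1984). We then show that a noncritical point admits a direction of linear decrease.

**Definition 2** Let $H=(h_1,\dots,h_m):M\to\mathbb R^m$, $\Omega\subset M$ and $\epsilon\in\mathbb R^m_+$. A point $x\in\Omega$ is an $\epsilon$-quasi-weakly Pareto solution of $H$ in $\Omega$ if for each $z\in\Omega$ there is an index $i$ with

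$$h_i(x)\le h_i(z)+\epsilon_i\,d(z,x).$$

These points form the set $S^\omega_{\epsilon q}(H,\Omega)$. For $\epsilon=0$ they are the weak Pareto solutions.

**Definition 3** A point $x\in C$ is Pareto critical for $F$ in $C$ if for each $y\in C$ there are an index $i$ and $u\in\partial f_i(x)$ with $\langle u,\exp_x^{-1}y\rangle\ge0$.

The following lemma is known: it also follows from the description of Clarke's subdifferential as the closed convex hull of the limiting one (Mordukhovich, 2006, Theorem 3.57). We give a direct proof by the penalization commonly used for mean value inequalities; compare Clarke et al. (1998, Chapter 3).

**Lemma 1** *Let $f:M\to\mathbb R$ be locally Lipschitz, $x\in M$ and $v\in T_xM$. If $\langle u,v\rangle<0$ for all $u\in\partial f(x)$, then there is $c>0$ such that $f(\exp_xtv)\le f(x)-ct$ for all sufficiently small $t>0$.*

*Proof* Put $h:=f\circ\exp_x$, a locally Lipschitz function on the Euclidean space $T_xM$. Composing test functions with $\exp_x$ and its inverse shows that $\partial h(0)=\partial f(x)$. There are $c,\rho>0$ such that

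$$\langle u,v\rangle<-c\qquad\text{whenever }\|w\|<\rho\text{ and }u\in\partial_Fh(w).\tag{3.1}$$

Otherwise, since Fréchet subgradients are bounded near $0$, a sequence of them would converge to some $u\in\partial h(0)$ with $\langle u,v\rangle\ge0$.

Fix $t>0$ with $t\|v\|<\rho$. For $n\ge1$, let $(w_n,s_n)$ minimize

$$\psi_n(w,s):=h(w)+cs+n\|w-sv\|^2$$

on the compact set $\{\|w\|\le\rho\}\times[0,t]$. We have $\psi_n(w_n,s_n)\le\psi_n(0,0)=h(0)$, and $h$ is bounded on the ball, so $w_n-s_nv\to0$. For large $n$ it follows that $\|w_n\|<\rho$, and minimality in $w$ gives $u_n:=2n(s_nv-w_n)\in\partial_Fh(w_n)$ by Definition 1. By (3.1),

$$\frac{\partial\psi_n}{\partial s}(w_n,s_n)=c+\langle u_n,v\rangle<0,$$

so minimality in $s$ forces $s_n=t$. Thus $w_n\to tv$ and $h(w_n)+ct\le h(0)$. Letting $n\to\infty$ completes the proof. □

## 4 The inexact proximal algorithm and its convergence

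In this section, we state the method and prove the main theorem. We then consider convex objectives.

### 4.1 The algorithm

**Algorithm 1** (Bento et al., 2022)

**Initialization:** Choose $x^0\in C$ and sequences $(\lambda_k)_k\subset\mathbb R_{++}$, $(\sigma_k)_k\subset[0,1)$ and $(\varsigma^k)_k\subset\mathbb R^m_{++}$ with $\|\varsigma^k\|=1$. Once $x^k$ is known, write

$$F_k(x):=F(x)+\frac{\lambda_k}{2}d^2(x^k,x)\varsigma^k,\qquad\Omega_k:=\{x\in C:F(x)\preceq F(x^k)\}.$$

**Stopping rule:** If $x^k$ is Pareto critical, all later iterates equal $x^k$.

**Iterative step:** Otherwise, choose $x^{k+1}$ and $\epsilon^k\in\mathbb R^m_+$ such that

$$x^{k+1}\in S^\omega_{\epsilon^kq}(F_k,\Omega_k),\tag{4.1}$$

$$\epsilon^k\preceq\sigma_k\frac{\lambda_k}{2}d(x^k,x^{k+1})\varsigma^k.\tag{4.2}$$

**Remark 1** A step exists whenever some $f_i$ is bounded below on $C$. Indeed, the $i$th component of $F_k$ then attains its minimum on the nonempty closed set $\Omega_k$, and a minimizer satisfies (4.1) and (4.2) with $\epsilon^k=0$.

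In what follows, $(x^k)_k$ is any sequence generated by Algorithm 1. We use two immediate consequences of its definition. First, each sequence $(f_i(x^k))_k$ is nonincreasing, so every cluster point $\hat x$ satisfies

$$\hat x\in C\qquad\text{and}\qquad F(\hat x)\preceq F(x^k)\quad\text{for all }k.\tag{4.3}$$

Second, write out (4.1) using Definition 2 and insert (4.2). At each iterative step, and for each $z\in\Omega_k$, we obtain an index $i$ with

$$f_i(x^{k+1})-f_i(z)\le\frac{\lambda_k\varsigma_i^k}{2}\Big[d^2(x^k,z)-d^2(x^k,x^{k+1})+\sigma_k\,d(x^k,x^{k+1})\,d(z,x^{k+1})\Big].\tag{4.4}$$

### 4.2 Convergence analysis

Our only assumption on the parameters is the following.

$\mathcal B\mathbf 1$: There are $a>0$ and $\sigma\in[0,1)$ such that $\lambda_k\le a$ and $\sigma_k\le\sigma$ for all $k$.

**Proposition 1** *Assume that $\mathcal B\mathbf 1$ holds and that the stopping rule is never applied. Put $K:=a/(2(1-\sigma))$. Then every cluster point $\hat x$ of $(x^k)_k$ satisfies*

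$$\min_i\,[f_i(\hat x)-f_i(z)]\le Kd^2(\hat x,z)\qquad\text{for all }z\in C.\tag{4.5}$$

*Proof* We may suppose that $F(z)\prec F(\hat x)$, since otherwise the left-hand side is nonpositive. By (4.3), $z\in\Omega_k$ for every $k$, so (4.4) applies. Put $r:=d(x^k,z)$ and $s:=d(x^k,x^{k+1})$. As $d(z,x^{k+1})\le r+s$, the bracket in (4.4) is at most

$$r^2+\sigma rs-(1-\sigma)s^2\le r^2+\frac{\sigma^2r^2}{4(1-\sigma)}\le\frac{r^2}{1-\sigma}.$$

Since $0<\lambda_k\varsigma_i^k\le a$ and $F(\hat x)\preceq F(x^{k+1})$, it follows that

$$\min_i\,[f_i(\hat x)-f_i(z)]\le Kd^2(x^k,z)\qquad\text{for every }k.$$

Now let $x^k\to\hat x$ along a subsequence. □

The main theorem follows at once.

**Theorem 1** *Let $M$ be a finite-dimensional Hadamard manifold, $C\subset M$ nonempty, closed and convex, and $F:M\to\mathbb R^m$ locally Lipschitz. If $\mathcal B\mathbf 1$ holds, then every cluster point of a sequence generated by Algorithm 1 is Pareto critical for $F$ in $C$.*

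*Proof* If the stopping rule is applied, the sequence is eventually equal to a Pareto critical point. Otherwise, suppose that a cluster point $\hat x$ is not Pareto critical. Then there is $y\in C$ such that $v:=\exp_{\hat x}^{-1}y$ satisfies $\langle u,v\rangle<0$ for all $i$ and all $u\in\partial f_i(\hat x)$. Apply Lemma 1 to each $f_i$, and let $c>0$ be the least of the resulting constants. For small $t>0$ the point $\exp_{\hat x}tv$ lies in $C$, and (4.5) gives

$$ct\le\min_i\,[f_i(\hat x)-f_i(\exp_{\hat x}tv)]\le Kt^2\|v\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ yields $c\le0$, a contradiction. □

**Remark 2**

(1) Theorem 3 of Bento et al. (2022) has the same conclusion. Besides $\mathcal B\mathbf 1$, it assumes $F\succ0$, $\inf_k\lambda_k>0$ and $\inf_{k,i}\varsigma^k_i>0$. It is therefore contained in Theorem 1.

(2) Inequality (4.5) is strictly stronger than Pareto criticality. For $M=C=\mathbb R$, $m=1$ and $F(x)=-|x|$, the origin is Pareto critical, but it satisfies (4.5) for no $K$.

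The next example shows that neither bound in $\mathcal B\mathbf 1$ can be omitted.

**Example 1** Let $M=\mathbb R$, $m=1$ and $\varsigma^k=1$.

(a) Take $C=\mathbb R$, $F(x)=1+|x|$, $\sigma_k=0$, $\lambda_k=2^{k+1}$ and $x^0=2$. The iterates are $x^k=1+2^{-k}$, and their limit $1$ is not critical.

(b) Take $C=[-2,2]$, $F(x)=\max\{5-x^2,1\}$ and $\lambda_k=2$. Let $x^k=(-1)^kp_k$, where $p_k>0$ increases strictly to $1$. No $x^k$ is critical, and $x^{k+1}\in\Omega_k$. On $C$ the function $F_k$ is affine with slope $-2x^k$, so (4.1) holds with $\epsilon^k=2p_k$. Condition (4.2) holds with $\sigma_k=2p_k/(p_k+p_{k+1})<1$. The cluster points $\pm1$ are not critical.

### 4.3 Full convergence

Inequality (4.4) also settles the convex case. If $f:M\to\mathbb R$ is locally Lipschitz and convex, then

$$\langle u,\exp_x^{-1}y\rangle\le f(y)-f(x)\qquad\text{for all }x,y\in M,\ u\in\partial f(x).\tag{4.6}$$

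To see this, let $g$ be a test function at $x$ and $\gamma$ the geodesic from $x$ to $y$. For small $t>0$,

$$g(\gamma(t))-g(x)\le f(\gamma(t))-f(x)\le t\,[f(y)-f(x)].$$

Dividing by $t$ and letting $t\downarrow 0$ gives (4.6) for Fréchet subgradients, and the general case follows by continuity.

As in Bento et al. (2022), we assume:

$\mathcal B\mathbf 2$: $\bar\Omega:=\bigcap_{k\ge0}\Omega_k\neq\emptyset$.

**Theorem 2** *In the setting of Theorem 1, assume that each $f_i$ is convex on $M$, that $\mathcal B\mathbf 1$ and $\mathcal B\mathbf 2$ hold, and that $\sum_k\sigma_k^2<\infty$. Then:*

(i) *for each $x^*\in\bar\Omega$ there are $\delta_k>0$ with $\sum_k\delta_k<\infty$ and $d^2(x^{k+1},x^*)\le d^2(x^k,x^*)+\delta_k$ for all $k$;*

(ii) *$(x^k)_k$ converges to a weak Pareto solution of $F$ in $C$.*

*Proof* Fix $x^*\in\bar\Omega$ and put $r_k:=d(x^k,x^*)$ and $s_k:=d(x^k,x^{k+1})$. Consider an iterative step. Let $\gamma$ be the geodesic from $x^{k+1}$ to $x^*$, and take $z=\gamma(t)$ with $0<t\le1$. By convexity, $z\in C$ and $F(z)\preceq F(x^{k+1})$. Hence $z\in\Omega_k$ and the bracket in (4.4) is nonnegative. Estimating it by (2.1), we get

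$$0\le t\,\big[r_k^2-s_k^2-(1-t)r_{k+1}^2+\sigma_ks_kr_{k+1}\big].$$

Dividing by $t$ and letting $t\downarrow0$ gives

$$r_{k+1}^2\le r_k^2-s_k^2+\sigma_ks_kr_{k+1}\le r_k^2+\frac{\sigma_k^2}{4}r_{k+1}^2.\tag{4.7}$$

This holds trivially once the algorithm has stopped. Since $\prod_k(1-\sigma_k^2/4)>0$, (4.7) shows that $R:=\sup_kr_k$ is finite. Item (i) follows with $\delta_k:=\sigma_k^2R^2/4+2^{-k}$.

The sequence is bounded, so it has a cluster point $\hat x$, and $\hat x\in\bar\Omega$ by (4.3). Item (i) with $x^*=\hat x$ gives

$$d^2(x^k,\hat x)\le d^2(x^j,\hat x)+\sum_{l\ge j}\delta_l\qquad\text{for }k\ge j.$$

The right-hand side tends to zero along a subsequence of indices $j$, so $x^k\to\hat x$. By Theorem 1, $\hat x$ is Pareto critical. Together with (4.6), this provides for each $y\in C$ an index $i$ with $f_i(y)\ge f_i(\hat x)$, which proves (ii). □

**Remark 3** Theorem 4 of Bento et al. (2022) reaches these conclusions under the stronger condition $\sum_k\sigma_k<\infty$. The upper bound on $\lambda_k$ is not repeated in its statement, but enters its proof through their Theorem 3. Example 1(a) shows that this bound cannot simply be omitted.

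## 5 Application: cluster points as collective traps

Bento et al. (2022, Sect. 5) interpret the method through Soubeyran's variational rationality approach. In their linear-quadratic model, member $i$ of a group evaluates a move from $x$ to $y$ by the balance

$$B_i(x,y)=f_i(x)-f_i(y)-\xi_iI_i(x,y)^2,$$

where $I_i\ge0$ is the inconvenience of moving and $\xi_i>0$ is a weight. With $C$ as the set of available actions, $x$ is a collective stationary trap if no $y\in C$ makes every balance positive.

Suppose that the hypotheses of Proposition 1 hold, and that $\xi_iI_i(x,y)^2\ge Kd^2(x,y)$ for all $i$ and all $x,y\in C$. Then (4.5) gives $\min_iB_i(\hat x,y)\le0$ for every cluster point $\hat x$ and every $y\in C$. At this level of resistance to change, each cluster point is therefore itself a collective stationary trap.

## 6 Conclusions

For locally Lipschitz objectives on a closed convex subset of a finite-dimensional Hadamard manifold, we have derived the Pareto criticality of cluster points of Algorithm 1 from one metric inequality and an elementary descent lemma. The parameters need only satisfy the two upper bounds in $\mathcal B\mathbf 1$, neither of which can be omitted. For convex objectives, under $\mathcal B\mathbf 1$ and $\mathcal B\mathbf 2$, the same comparison of values gives full convergence with square summable relative errors. The proof of Proposition 1 uses only the metric of $M$ and the continuity of $F$, so it may also be useful in spaces where no subdifferential calculus is available.
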